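# Limits of Deterministic Blahut–Arimoto-Type Algorithms for the Rate-Distortion-Perception Function under $f$-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serra, Stavrou and Kountouris compute the rate-distortion-perception function of a discrete source, at fixed multipliers $(s_1,s_2)$, by a Blahut–Arimoto-type iteration with a freely chosen auxiliary variable. We bound what any other choice can gain. Our bounds cover all deterministic algorithms that access the distortion $d$ through $m$ products with the matrix $e^{-s_1d}$ or its transpose. They concern the worst-case error in the Lagrangian value, with alphabets and distortions that grow with $m$, the latter subexponentially.

We first allow arbitrary sources. Under total variation, Kullback–Leibler (KL) or $\chi^2$ perception, the error does not tend to zero. Under reverse KL perception with small $s_2$, its exponent is $O(s_2\log(1/s_2))$, so the existing iteration is optimal up to the logarithm.

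We then exclude exponentially rare letters. For $f\in C^2$ with $f''>0$, and optimal likelihood ratios in a fixed compact interval, we find the optimal rate exactly and give an algorithm that approaches it arbitrarily closely. For reverse KL the ratios need no restriction, and the exponent improves to about $2\sqrt{s_2}$ for small $s_2$.

## I. Introduction

The rate-distortion function of a finite source is usually computed by the Blahut–Arimoto (BA) algorithm [1], [2]. Blau and Michaeli [3] added a constraint on the divergence between the laws of the source and the reconstruction, which defines the rate-distortion-perception function (RDPF).

For $f$-divergences, Serra, Stavrou and Kountouris [4] showed that the alternating minimization step becomes implicit. They made it explicit through an auxiliary distribution $v$, and obtained local exponential convergence for a restricted range of the perception multiplier. A Newton variant appears in [5], and a double-loop method with $O(1/n)$ outer convergence in [6]. The area is surveyed in [7], [8]. These works analyze particular schemes, and we know of no lower bound that covers all choices of $v$.

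We prove two such bounds, for deterministic algorithms built from matrix-vector products. Theorem 1 treats arbitrary sources. It shows that, for reverse KL perception and small $s_2$, the iteration of [4] admits no square-root acceleration. It also shows that the three divergences tested in [4] admit no source-independent guarantee (Corollary 1). Theorem 2 treats smooth $f$, bounded likelihood ratios, and sources without exponentially rare letters. There acceleration is possible, and the best rate is an explicit function of the range of the matrix $\Gamma$ of [4].

The closest lower bounds that we know are those of Nemirovsky [9] for linear equations and of Kornowski and Shamir [10] for matrix games. We borrow their chain of rank-one terms orthogonal to past queries. Their matrices have entries of both signs, whereas ours must be positive and enter a nonlinear problem. Dragomir et al. [11] rule out acceleration of Bregman methods, but with an adversarially chosen geometry. The use of rare letters that imitate common ones is inspired by Kuhn, Moscibroda and Wattenhofer [12], and our rounding step is the vertex argument familiar from Beck and Fiala [13]. Our algorithm applies a damped scaling step in the style of [14], and then Polyak's momentum [15], to a dual similar to that of unbalanced optimal transport [16]. For a related local acceleration of Sinkhorn's algorithm, see [17].

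**Notation.** Logarithms are natural, and operations between vectors are entrywise. For nonnegative vectors, $D_{KL}(a\|b)=\sum(a\log(a/b)-a+b)$. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries on the RDPF

Fix $s_1,s_2>0$ and a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. An *instance* consists of a finite alphabet $\mathcal X$, a source law $p>0$ and a distortion $d:\mathcal X^2\to[0,\infty)$. Put
$$K=e^{-s_1d},\qquad \psi(t)=s_2\,t f(1/t),\qquad \psi(0)=\psi(0^+).$$
A test channel $Q$, with joint law $\pi$ and output law $q$, has Lagrangian
$$F=I(X;\hat X)+s_1\mathbb E[d]+s_2D_f(p\|q)=\sum_{x,y}\pi\log\frac{\pi(x,y)}{p(x)q(y)K(x,y)}+\sum_y p\,\psi\Big(\frac qp\Big).$$
The schemes of [4] compute
$$G=\min_QF=\min_{D,P}\{R(D,P)+s_1D+s_2P\}.$$
Adding a multiple of $t-1$ to $\psi$ does not change $F$. Multiplying $K$ by a constant only shifts it.

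For $w\ge0$, let $Q[w](y|x)=K(x,y)w(y)/(Kw)(x)$. The relaxed iteration [4, Theorem 3] is
$$w=q^{(n)}e^{-\psi'(v^{(n)}/p)},\qquad Q^{(n+1)}=Q[w],\qquad q^{(n+1)}=w\,K^{T}\frac{p}{Kw}.\tag{1}$$
When $f\in C^2$, we write $\gamma(t)=t\psi''(t)$. The matrix $\Gamma$ of [4, Theorem 5] is then $\operatorname{diag}\gamma(q^*/p)$, where $q^*$ is the optimal output law.

**Definition 1** (Minimax error). An *$m$-product algorithm* is a deterministic procedure that knows $\mathcal X,p,f,s_1,s_2$, adaptively obtains $m$ products of $K$ or $K^T$ with real vectors, and outputs an estimate of $G$. All other computation is free and exact. For a class $\mathcal C$ of instances, $E_m(\mathcal C)$ is the infimum over such algorithms of the worst absolute error on $\mathcal C$.

**Remark 1** (On Definition 1). Running (1) for $n$ steps takes $2n$ products, however $v^{(n)}$ depends on earlier iterates. The two products of a step also determine
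$$F(Q[w])=\sum q\log(w/q)-\sum p\log Kw+\sum p\,\psi(q/p).$$
Hence lower bounds on $E_{2n}$ apply to $F(Q^{(n)})-G$. Since $|\mathcal X|$ products reveal $K$, hard instances must grow with $m$. We make no claim about randomized algorithms, or about algorithms that read $d$ directly.

We use two classes of instances:

- $\mathcal U(B)$ contains all instances with $s_1d\le B$.
- $\mathcal C(\mathcal I,B)$ contains those that also satisfy $\min p\ge1/B$ and $q^*(y)/p(y)\in\mathcal I$ for all $y$.

Let $h(\lambda)=\sup_{t>0}\{\lambda t-\psi(t)\}$, a convex nondecreasing function. For $z\in\mathbb R^{\mathcal X}$, define
$$u=e^z,\qquad c=K^T(pu),\qquad \Lambda(z)=\sum p\,h(\log c)-\sum pz.$$

**Lemma 1** (Duality). *Let $K\ge0$ have no zero row or column, with zeros read as infinite distortions. There exist $z$ and $q\ge0$ such that, with $w=q/c$,*
$$\log c\in\partial\psi(q/p),\qquad u\,Kw=1.\tag{2}$$
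*For any such pair, $\pi(x,y)=p(x)u(x)K(x,y)w(y)$ is optimal, and $G=-\Lambda(z)=-\min\Lambda$.*

*Proof.* See Appendix A. ∎

## III. Main Results

We begin with the tool shared by both lower bounds.

**Lemma 2** (Hidden chain).

*(a) Let $L>m$, let $\bar K$ and $\sigma_0$ be fixed, and let*
$$K=\bar K+\sum_{\ell=0}^{L-1}\big(b_\ell\,\sigma_\ell\sigma_{\ell+1}^T+b'_\ell\,\sigma_{\ell+1}\sigma_\ell^T\big).$$
*Suppose that each $\sigma_\ell$, $\ell\ge1$, is orthogonal to the first $\min(\ell,m)$ queries. Then the $i$th answer depends only on $\sigma_0,\dots,\sigma_i$ and on the coefficients with $\ell<i$. An adversary may therefore choose $\sigma_\ell$ after seeing those queries, and the output does not depend on $b_{L-1},b'_{L-1}$.*

*(b) Let $a\in[0,1]^N$ and $\varrho\in(0,1)$, and let at most $m$ vectors be given. There is $a'$ with $0\le a'\le a$ such that $a'-\varrho a$ is orthogonal to these vectors and to constants, and $a'(x)\in\{0,a(x)\}$ for all but $m+1$ indices.*

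*Proof.* (a) Every term with $\ell\ge i$ annihilates the $i$th query from either side. (b) The bounds and the at most $m+1$ equations define a polytope containing $\varrho a$. Take a vertex. ∎

Throughout, $\beta=10^{-12}$. We have not optimized constants.

**Theorem 1** (Arbitrary sources). *Let $k\ge2$ be an integer and $t_0\ge1$. Suppose that the slopes of $\psi$ on $[\beta t_0,(6k/\beta)^kt_0]$ differ by at most $\log4$. There is $C=C(f,s_2,t_0)$ such that, for all $m\ge1$ and $B\ge C(m/k+\log k)$,*
$$E_m(\mathcal U(B))\ge\beta^{\,3+m/(2k)}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.**

*(i) Suppose that $f(0^+)<\infty$, as for $TV$, $D_{KL}(p\|q)$ and $D_{\chi^2}(p\|q)$. For every $s_2>0$ there is $C$ such that $E_m(\mathcal U(C\log m))\ge\beta^4$ for all $m\ge2$.*

*(ii) For the reverse divergence $D_{KL}(q\|p)$, there are absolute constants $s_0,C_0>0$ such that, for $s_2\le s_0$, $m\ge2$ and $B\ge C(s_2)\,m$,*
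$$\beta^3e^{-C_0\,m\,s_2\log(1/s_2)}\le E_m(\mathcal U(B))\le\frac B{s_2}(1-s_2)^{\lfloor m/2\rfloor}.$$
*The upper bound holds for iteration (1) with $v^{(n)}=q^{(n)}$ and $q^{(0)}=p$.*

*Proof.* (i) The slopes of $\psi$ increase to the finite limit $s_2f(0^+)$, so one $t_0$ works for all $k$. Take $k=m$.

(ii) Here $\psi'(t)=s_2\log t$ up to a constant. Take $t_0=1$, and let $k$ be the integer part of a small multiple of $1/(s_2\log(1/s_2))$.

The upper bound is the usual argument for relative strong convexity [18]. Step (1) minimizes $F(Q)+(1-s_2)D_{KL}(q\|q^{(n)})$, and this function exceeds its minimum by $D_{KL}(pQ\|pQ^{(n+1)})$. Evaluating it at the optimum and using data processing gives
$$F(Q^{(n+1)})-G+D_{KL}(q^*\|q^{(n+1)})\le(1-s_2)D_{KL}(q^*\|q^{(n)}).$$
Finally, $s_2D_{KL}(q^*\|p)\le G\le B$. ∎

The instances behind Theorem 1 have letters of exponentially small probability. Without such letters, the rate can be found exactly. Put
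$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa(\mathcal I)=\sup_{t\in\mathcal I}\max\Big\{\gamma(t),\frac1{\gamma(t)}\Big\}.$$

**Theorem 2** (Exact rate). *Let $f\in C^2$ with $f''>0$, and let $\mathcal I\subset(0,\infty)$ be a compact interval with $1$ in its interior. For $D_{KL}(q\|p)$, the choice $\mathcal I=(0,\infty)$ is also allowed. If $m^4\le B_m=e^{o(m)}$, then*
$$\lim_{m\to\infty}E_m\big(\mathcal C(\mathcal I,B_m)\big)^{1/m}=\rho\big(\kappa(\mathcal I)\big).$$

*Proof.* The upper bound follows from Theorem 3 below. The lower bound is proved in Appendix C. ∎

**Remark 2** (On Theorems 1 and 2). For reverse KL and $s_2\to0$, the exponent in Theorem 2 is asymptotic to $2\sqrt{s_2}$. Corollary 1(ii) therefore shows that the condition on $\min p$ cannot be dropped. We leave open whether the factor $\log(1/s_2)$ in that corollary is necessary.

## IV. Analysis of Algorithm 1

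Let $f$ and $\mathcal I$ be as in Theorem 2, and normalize $\psi'(1)=0$. Choose a compact interval $\mathcal I'$ containing $\mathcal I$ in its interior, and a number $\kappa>\kappa(\mathcal I')$. Modify $\psi$ outside $\mathcal I'$ so that $\gamma$ is continuous and constant on each side. For reverse KL, take $\mathcal I'=(0,\infty)$ and make no modification.

By (2), the modification does not change the solution of any instance in $\mathcal C(\mathcal I,B)$. Now $1/\kappa\le\gamma\le\kappa$ everywhere, $h\in C^2(\mathbb R)$, and $h''/h'=1/\gamma(h')$. For any $z$, two products give
$$c=K^T(pu),\quad q=p\,h'(\log c),\quad w=q/c,\quad r=pu\,Kw,\quad \omega=D_{KL}(p\|r).$$
Note that $\nabla\Lambda=r-p$.

> **Algorithm 1.** Inputs: $\kappa$, $\rho=\rho(\kappa)$, $B$, a threshold $\epsilon_0$ and a tolerance $\epsilon$.
>
> 1. Set $z\leftarrow0$. While $\omega>\epsilon_0/B$, set $z\leftarrow z+\kappa^{-1}\log(p/r)$.
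> 2. Set $W\leftarrow pu\,K\big(w\max\{1,1/\gamma(q/p)\}\big)$ and $z^-\leftarrow z$.
> 3. While $\kappa\omega>\epsilon$, set $(z,z^-)\leftarrow\big(z-(1+\rho)^2(r-p)/W+\rho^2(z-z^-),\ z\big)$.
> 4. Return $Q[w]$ and $-\Lambda(z)$.

Each iteration costs the same two products as (1). We do not claim that it corresponds to a choice of $v$.

**Lemma 3** (Stopping criterion). *For the modified $\psi$ and any $K>0$, let $z^*$ minimize $\Lambda$. Put $g(z)=\Lambda(z)-\Lambda(z^*)$ and $\Omega(a)=e^a-1-a$. Then*
$$\omega/\kappa\le g(z)\le F(Q[w])+\Lambda(z)\le\kappa\omega,\tag{3}$$
$$\kappa\sum p\,\Omega\big((z-z^*)/\kappa\big)\le g(z)\le\kappa^{-1}\sum p\,\Omega\big(\kappa(z-z^*)\big).\tag{4}$$
*Each update in line 1 multiplies $g$ by at most $1-\kappa^{-2}$.*

*Proof.* Integrating $1/\kappa\le h''/h'\le\kappa$ gives, for all real $a$,
$$h'(\lambda)\,\kappa(e^{a/\kappa}-1)\le h(\lambda+a)-h(\lambda)\le h'(\lambda)\,(e^{\kappa a}-1)/\kappa.$$
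Let $P_z(x|y)=p(x)u(x)K(x,y)/c(y)$. Take $e^a=\sum_xP_z(x|y)e^{\Delta(x)}$ and apply Jensen's inequality:
$$\sum\big[r\kappa(e^{\Delta/\kappa}-1)-p\Delta\big]\le\Lambda(z+\Delta)-\Lambda(z)\le\sum\big[r(e^{\kappa\Delta}-1)/\kappa-p\Delta\big].$$
At $z^*$ we have $r=p$, which yields (4). For $\Delta=\kappa^{-1}\log(p/r)$ the right side equals $-\omega/\kappa$, which yields the first inequality of (3). The second is $F\ge G$.

For the third, let $q'$ be the output law of $Q[w]$, and use identity (5) of Appendix A. By the chain rule, its first sum equals $\omega-D_{KL}(q'\|q)$, which is therefore nonnegative. Its second sum is at most $\kappa D_{KL}(q'\|q)$, because $\psi''(t)\le\kappa/t$. The total is at most $\kappa\omega$.

Finally, line 1 decreases $g$ by at least $\omega/\kappa\ge g/\kappa^2$. ∎

**Theorem 3** (Convergence rate). *For each $\bar\rho\in(\rho(\kappa),1)$ there are $\epsilon_0,C>0$, independent of the instance, with the following property. For $B\ge2$ and $0<\epsilon\le1$, Algorithm 1 stops on every instance of $\mathcal C(\mathcal I,B)$ after at most*
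$$\frac{\log(1/\epsilon)}{\log(1/\bar\rho)}+C\log B$$
*products. Its outputs satisfy $G-\epsilon\le-\Lambda(z)\le G\le F(Q[w])\le G+\epsilon$.*

*Proof.* See Appendix D. ∎

Since $\kappa$ can be taken arbitrarily close to $\kappa(\mathcal I)$, this proves the upper bound in Theorem 2.

## V. Examples

**Example 1.** For $\mathcal I=[1/2,2]$, Theorem 2 gives the following values.

| Perception measure | $\gamma(t)$ | $\kappa(\mathcal I)$ |
|---|---|---|
| $D_{KL}(q\Vert p)$ | $s_2$ | $\max\{s_2,1/s_2\}$ |
| $D_{KL}(p\Vert q)$ | $s_2/t$ | $2\max\{s_2,1/s_2\}$ |
| $D_{\chi^2}(p\Vert q)$ | $2s_2/t^2$ | $\max\{8s_2,2/s_2\}$ |

In each case, the number of products per digit of accuracy grows like $\sqrt{s_2}$ as $s_2\to\infty$ and like $1/\sqrt{s_2}$ as $s_2\to0$. In the first row with $s_2=0.01$, the best factor per pair of products is $(9/11)^2\approx0.67$.

## Appendix A: Proof of Lemma 1

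Let $\pi$ be supported where $K>0$, with marginals $p$ and $q$. Put $t=q/p$, $\lambda=\log c$ and $P_z(x|y)=p(x)u(x)K(x,y)/c(y)$. Substitution gives
$$F+\Lambda(z)=\sum_yq(y)\,D_{KL}\big(\pi(\cdot|y)\,\|\,P_z(\cdot|y)\big)+\sum_yp\,\big[\psi(t)+h(\lambda)-t\lambda\big].\tag{5}$$
Both sums are nonnegative, and both vanish under (2). It remains to find a solution of (2).

Fix a joint law with first marginal $p$ and the same support as $K$. Let $q^0>0$ be its second marginal. Jensen's inequality gives $\sum q^0\lambda\ge\sum pz-C$. The definition of $h$ gives $p\,h(\lambda)\ge q^0(\lambda+|\lambda|/2)-C$. Hence $\lambda$ is bounded on each sublevel set of $\Lambda$. On such a set, $z$ is bounded above and $\sum pz$ is bounded below, so $\Lambda$ has a minimizer.

This minimizer solves the convex program of minimizing $\sum p\,h(\lambda)-\sum pz$ subject to $\log c\le\lambda$. Slater's condition holds, and the multipliers $q$ satisfy $q/p\in\partial h(\log c)$ and $\sum_yq(y)P_z(\cdot|y)=p$. These are the conditions (2). ∎

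## Appendix B: Proof of Theorem 1

We build a sequence of blocks. The optimal solution passes a signal through each block at a constant loss of probability, whereas an algorithm needs $2k$ products to cross it.

After adding a linear term, we may assume that the slopes in the hypothesis lie in $[-\log2,\log2]$. Any solution of (2) then satisfies
$$c\le2\ \text{ where }\ q/p<(6k/\beta)^kt_0,\qquad c\ge\tfrac12\ \text{ where }\ q/p>\beta t_0.\tag{6}$$

**Step 1: two reduced instances.** Let $J=\lceil m/(2k)\rceil$, $\alpha=1/20$, $\eta=\beta/(2k)$ and $\vartheta=\eta/(1+\eta)$. Let $M_0,\dots,M_{J+1}$ be proportional to $\beta^i$, with sum $1/4$. The alphabet consists of disjoint blocks $S_i$ of probability $M_i$, blocks $T_i$ of probability $M_i/t_0$, and one further letter.

For $1\le i\le J$, the letters of $S_i$ and of $T_i$ carry labels $0,\dots,k$. Their relative probabilities are
$$\xi_0=1-\alpha-\beta,\quad \xi_1=\dots=\xi_{k-1}=\frac\beta{k-1},\quad \xi_k=\alpha\qquad\text{in }S_i,$$
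$$\nu_j=\vartheta^j(1-\vartheta)\ \ (j<k),\quad \nu_k=\vartheta^k\qquad\text{in }T_i.$$
The blocks $S_0,T_0,T_{J+1}$ are single letters, and the letter of $T_0$ has label $k$. The block $S_{J+1}$ has labels $0,1$, with relative probabilities $\xi_0,1-\xi_0$.

Put $\delta_j(x)=1\{x=j\}/\xi_j$ and $\tau_j(y)=1\{y\ge j\}-\eta1\{y=j-1\}$. Define
$$K=\frac{A}{M_i},\quad A(x,y)=1+\xi_0\sum_{j=1}^k(\delta_j-\delta_{j-1})(x)\,\tau_j(y)\qquad\text{on }S_i\times T_i,\ 1\le i\le J,\tag{7}$$
$$K=\frac{2000}{M_i}\big[1+(\delta_0(x)-1)\tau_k(y)\big]\qquad\text{on }S_{i+1}\times T_i,\ 0\le i\le J.\tag{8}$$
Set $K=1/M_i$ on $S_i\times T_i$ for $i\in\{0,J+1\}$. Set $K(x,y)=1$ when $x\notin\bigcup S_i$ and $y\notin\bigcup T_i$. All other entries are zero. The second kernel $K'$ is obtained by deleting the term $(\delta_0-1)\tau_k$ from (8) for $i=J$.

The sum in (7) telescopes:
$$A(\cdot,y)=1\{x\ge1\}+\xi_0(1+\eta)\delta_y-\xi_0\eta\,\delta_{y+1}\ \ (y<k),\qquad A(\cdot,k)=1\{x\ge1\}+\xi_0\delta_k.$$
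Consequently:

- $A(x,y)\in[\frac12,1]$ for $x\ge1$ and $x\ne y$;
- $A(0,y)=0$ for $y\ge1$, and $A(0,0)\le2$;
- $A(j,j)\ge\xi_0/\xi_j$ for all $j$, and $A(k,k)\le1/\alpha$.

The bracket in (8) is nonnegative, and it is at least $1$ at $(0,k)$. For $x\ge1$ it is at most $2$, and it vanishes at $y=k$.

**Step 2: the solution for $K$.** Take a solution of (2). Within block $i$, measure $q$, $w$ and transported mass in units of $M_i$. The block $T_i$ receives mass only from $S_i$ and $S_{i+1}$, so each $q_j\le1+\beta$. Since $2\vartheta^{-k}<(6k/\beta)^k$, (6) gives $c_j\le2$ in every block.

We claim that, for $0\le i\le J$,
$$w_k\ge\alpha/4,\qquad \sum_{j<k}w_j\le10^{-7}\qquad\text{in }T_i.\tag{9}$$
This holds for $i=0$, because $q_k\ge1$ there. Moreover, (9) and $u=1/(Kw)$ imply, in $S_{i+1}$,
$$u_0\le\tfrac1{25},\quad\text{and each letter }x\ge1\text{ sends at most a fraction }10^{-3}u_x\text{ of its mass to }T_i.\tag{10}$$

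Let $1\le i\le J$, and assume (9) for $i-1$. From $2\ge c_j\ge\xi_0u_j$ we get $u_j\le3$. For $j<k$, call the letters of $S_i$ *ordinary*, except for the letter $j$ when $j\ge1$. The ordinary letters contribute at most $3(\alpha+\beta)+2/25<1/4$ to $c_j$. There are two cases.

- If $c_j\ge1/2$, the ordinary letters supply at most half of $q_j$. The rest comes from $S_{i+1}$ or, when $j\ge1$, from the letter $j$.
- If $c_j<1/2$, then $q_j\le\beta\nu_j$ by (6).

The block $S_{i+1}$ has mass $\beta$, and so do the letters $1,\dots,k-1$ together. Summing over $j$ gives $\sum_{j<k}q_j\le5\beta$.

By this bound and (10), the source letter $k$ sends mass at least $\alpha/2$ to the output letter $k$. Then (6) gives $c_k\in[\frac12,2]$, and so $w_k\in[\alpha/4,4]$. That mass equals $\alpha u_kA(k,k)w_k\le4u_k$, whence $u_k\ge\alpha/8$. Therefore $c_j\ge\alpha u_k/2\ge1/6400$ for all $j$, and $\sum_{j<k}w_j\le32000\beta<10^{-7}$. This proves (9).

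In the last block, $c\le2$ gives $u_1\le40$. By (10), the letter $T_{J+1}$ receives mass at least $0.96\alpha>1/25$. Hence $c\ge1/2$ there, and the share of this mass that comes from the letter $0$ is at most $u_0/c\le0.08$.

We have also shown that $u\le C$ and $c\ge1/C$ on all blocks. The same holds on the decoupled component where $K=1$. There $u$ and $c=3u/4$ are constant, and $\log c$ is a subgradient of $\psi$ at the average ratio, which lies in $[3/4,1]$.

**Step 3: the two values differ.** In the optimal $\pi$, add the two rows of $S_{J+1}$ and split the sum in proportions $\xi_0,1-\xi_0$. Both marginals are unchanged. On $S_{J+1}$, each row of $K'$ is the corresponding weighted average of the rows of $K$.

By the log-sum inequality, no column contributes more to $F$ for the new law under $K'$ than for $\pi$ under $K$. The contribution of the column $T_{J+1}$ drops by its mass times the divergence of its posterior from $(\xi_0,1-\xi_0)$. By Pinsker's inequality, this divergence is at least $2(0.86)^2>1$. Hence
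$$G(K)-G(K')\ge M_{J+1}/25\ge\beta^{J+1}/125.\tag{11}$$

**Step 4: hiding the labels.** Replace each block that has several letters by $N$ equiprobable letters. Give each new letter a probability vector on the labels, so that the block average is the original vector of relative probabilities. Define the new kernels by averaging $K$ and $K'$ over the labels of both arguments, and then adding $\theta>0$ to every entry.

Let $a_j$ on $S_i$, and $a'_j$ on $T_i$, be the probability of a label at least $j$. Then (7) and (8) persist with
$$\delta_j=(a_j-a_{j+1})/\xi_j,\qquad \tau_j=(1+\eta)(a'_j-\vartheta a'_{j-1}).$$
Let $\bar a_j$ be the block average of $a_j$, and put $\chi_j=a_j/\bar a_j-a_{j-1}/\bar a_{j-1}$. We have $\delta_j=a_j/\bar a_j-(\bar a_{j+1}/\xi_j)\chi_{j+1}$ for $j<k$, and $\delta_k=a_k/\bar a_k$. Thus $\delta_0-1$ is a fixed multiple of $\chi_1$. Likewise, $\delta_j-\delta_{j-1}$ is a fixed combination of $\chi_j$ and $\chi_{j+1}$, and a multiple of $\chi_k$ when $j=k$.

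Both kernels therefore have the form of Lemma 2(a). The chain starts with $\sigma_0=1_{T_0}$, continues with $\chi_1,\tau_1,\dots,\chi_k,\tau_k$ for each of the blocks $1,\dots,J$, and ends with $\chi_1$ on $S_{J+1}$. Its length is $L=2kJ+1>m$, and the two kernels differ only in the last coefficient.

Construct each $a_j$ from $a_{j-1}$, and each $a'_j$ from $a'_{j-1}$, by Lemma 2(b). The algorithm then returns the same number on both instances. At most $k(m+1)$ letters per block have a nondeterministic label, so their total probability is $o(1)$ as $N\to\infty$, uniformly over algorithms.

**Step 5: the gap survives.** For $K'$, average the density $\pi/(p\otimes p)$ of an optimal reduced law over the labels. The resulting law is feasible. Its terms in $F$ have bounded densities, and on letters with deterministic labels they are no larger than before. So the new value is at most $G(K')+o(1)$.

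For $K$, average the vector $u$ of Step 2 over the labels. Since $u\le C$ and $c\ge1/C$, the new $c(y)$ is at most $1+C\theta+o(1)$ times the label average of the old $c$. Divide $u$ by this factor. As $h$ is nondecreasing, Lemma 1 shows that the new value is at least $G(K)-C\theta-o(1)$.

Take $\theta$ to be a small multiple of $\beta^{J+1}$, and take $N$ large. By (11), the values differ by at least $\beta^{J+1}/250$. On one of the two instances, the error is therefore at least
$$\beta^{J+1}/500\ge\beta^{3+m/(2k)}.$$
All entries lie between $\theta$ and $Ck\beta^{-J-1}$. After division by the latter number, both kernels have $0\le s_1d\le C(m/k+\log k)$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Fix $t_0$ in the interior of $\mathcal I$ with $\gamma_0=\gamma(t_0)\ne1$. If there is no such point, there is nothing to prove. It suffices to show that
$$E_m\ge\rho_0^m\,e^{-o(m)},\qquad \rho_0=\frac{|\sqrt{\gamma_0}-1|}{\sqrt{\gamma_0}+1}.$$
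All estimates below are uniform over algorithms and over the parameter $b$.

**Step 1: the instances.** Let $L\in\{m+1,m+2\}$ be even, $N=m^2$ and $\theta=1/m$. The alphabet consists of layers $V_0,\dots,V_L$ of $N$ letters each, and one further letter. Let $S$ be the union of the odd layers, and $T$ that of the even layers.

Fix $\zeta>0$ so small that $\zeta+\zeta/t_0<1$ and $t_1=(1-\zeta)/(1-\zeta/t_0)$ is interior to $\mathcal I$. Put $\xi=\zeta/L$. Set $p=2\xi/N$ on $S$ and $p=2\xi/(Nt_0)$ on $T$, halving the latter value on $V_0$ and $V_L$. Let $q^0=t_0p$ on $T$, and $q^0=t_1p$ elsewhere.

Let $\sigma=1$ on $V_0$. On each other layer, let $\sigma=2a'-1$, where $a'$ comes from Lemma 2(b) with $a=1$ and $\varrho=1/2$. On these layers $\sigma$ has mean $0$ and mean square $1-o(1)$.

Put $b_0=m^{-2}$, $b_{L-1}=b\in[0,1]$, and $b_\ell=1$ otherwise. Define
$$\pi^0(x,y)=\xi N^{-2}\big(1+b_\ell\,\sigma(x)\sigma(y)\big)$$
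when $x\in S$ and $y\in T$ lie in the two layers $V_\ell,V_{\ell+1}$. Set $\pi^0(x,y)=p(x)q^0(y)/(1-\zeta)$ for $x\notin S$ and $y\notin T$, and $\pi^0=0$ elsewhere. The kernel is
$$K(x,y)=e^{\psi'(q^0(y)/p(y))}\Big[(1-\theta)\frac{\pi^0(x,y)}{p(x)q^0(y)}+\theta\Big].$$
By Lemma 2, we can choose $\sigma$ so that the output of the algorithm does not depend on $b$.

**Step 2: the optimum is near $z=0$.** Use the modified $\psi$ of Section IV. The column sums of $\pi^0$ are $q^0$, and its row sums are $p(1+O(m^{-2}))$. At $z=0$ we thus have $q=q^0$ and $\omega=O(m^{-4})$. Since $1/\min p=O(m^3)$, (3) and (4) give $\|z^*\|_\infty=o(1)$.

Hence $q^*=q^0(1+o(1))$, its ratios lie in $\mathcal I$, and by (2) it is also optimal for the original $\psi$. The entries of $K$ lie between $1/(Cm)$ and $Cm$. After rescaling $K$, the instance belongs to $\mathcal C(\mathcal I,m^4)$ for large $m$.

**Step 3: a recurrence.** At the optimum, define $Z=Kw$ on $S$ and $Z=c\,e^{-\psi'(t_0)}$ on $T$, so that $Z=1+o(1)$. Define $U=u$ on $S$ and $U=q/(q^0Z)$ on $T$. By (2), $U=\Phi(Z)$, where
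$$\Phi(Z)=\frac1Z\ \text{ on }S,\qquad \Phi(Z)=\frac{h'(\psi'(t_0)+\log Z)}{t_0Z}\ \text{ on }T.$$
These functions are $C^1$, with $\Phi'(1)=-1$ and $\Phi'(1)=1/\gamma_0-1$, respectively.

Let $n_\ell$ be the average of $\sigma U$ on $V_\ell$, so that $n_0=1+o(1)$. On $V_\ell$, $0<\ell<L$, the function $Z$ equals its layer average plus
$$(1-\theta)\,\sigma\,(b_{\ell-1}n_{\ell-1}+b_\ell n_{\ell+1})/2.$$
On $V_L$, it equals its layer average plus $(1-\theta)\sigma\,b\,n_{L-1}$. Since $\sigma$ has mean zero, the mean value theorem gives the exact relations
$$n_\ell=\frac{g_\ell}2\,(b_{\ell-1}n_{\ell-1}+b_\ell n_{\ell+1}),\qquad n_L=g_L\,b\,n_{L-1},$$
with $g_\ell=\Phi'(1)+o(1)$. In particular, $g_\ell g_{\ell+1}\to\mu:=1-1/\gamma_0<1$.

Eliminating from the far end gives $n_\ell=g_\ell b_{\ell-1}n_{\ell-1}/(2e_\ell)$ for $0<\ell<L$, where
$$e_{L-1}=1-\frac{b^2g_{L-1}g_L}2,\qquad e_\ell=1-\frac{g_\ell g_{\ell+1}}{4e_{\ell+1}}.$$
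For large $m$, all $e_\ell$ lie in $[\frac12,2+|\mu|]$.

The Möbius map $e\mapsto1-\mu/(4e)$ has its repelling fixed point below $1/2$. Its iterates therefore converge uniformly on this interval to $e_*=(1+\sqrt{1-\mu})/2$. Any fixed number of steps of our recursion differs from as many steps of this map by $o(1)$. So, for any tolerance, all but boundedly many $e_\ell$ are within that tolerance of $e_*$ when $m$ is large. Consequently,
$$n_{L-1}^2=\Big(\frac{|\mu|}{4e_*^2}\Big)^{L}e^{o(m)}=\rho_0^{\,m}\,e^{o(m)}.$$

**Step 4: the values differ.** The function $\Lambda$ is smooth, with a unique minimizer by (4). The envelope theorem gives
$$\frac{dG}{db}=-\sum_y\frac{q(y)}{c(y)}\frac{\partial c(y)}{\partial b}=-(1-\theta)\,\xi\,n_{L-1}n_L=-(1-\theta)\,\xi\,g_L\,b\,n_{L-1}^2.$$
For large $m$, the factor $g_L$ has a fixed sign and is bounded away from zero. Integrating over $b\in[0,1]$ shows that the values at $b=0$ and $b=1$ differ by at least $\rho_0^me^{-o(m)}$. The algorithm errs by half this amount on one of them. ∎

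## Appendix D: Proof of Theorem 3

**First phase.** At $z=0$ we have $c\in[e^{-B},1]$, $q/p\in[e^{-\kappa B},1]$ and $r\ge p\,e^{-(\kappa+1)B}$. Also $\sum r=\sum q\le1$, so $\omega\le(\kappa+1)B$. By Lemma 3, line 1 ends after $O(\log B)$ updates, at a point $z_0$.

Write $\|\Delta\|^2=\sum W\Delta^2$. At $z_0$ we have $\omega\le\epsilon_0\min p$, so $r/p=1+O(\sqrt{\epsilon_0})$. Since $r\le W\le\kappa r$, the vectors $W$ and $p$ are comparable. By (3) and (4),
$$\|z_0-z^*\|\le C\sqrt{\epsilon_0/B},\qquad \|\Delta\|_\infty\le C\sqrt B\,\|\Delta\|\ \text{ for all }\Delta,\tag{12}$$
with $C$ independent of $\epsilon_0$ when $\epsilon_0$ is small.

**The Hessian.** Let $\mathbb E_y$ and $\operatorname{Var}_y$ refer to $P_z(\cdot|y)$, and put $\gamma_y=\gamma(q(y)/p(y))$. The Hessian $H(z)$ of $\Lambda$ satisfies
$$\Delta^TH(z)\Delta=\sum_yq(y)\Big[\operatorname{Var}_y\Delta+\frac{(\mathbb E_y\Delta)^2}{\gamma_y}\Big].$$
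Each bracket lies between $\min\{1,1/\gamma_y\}\,\mathbb E_y\Delta^2$ and $\max\{1,1/\gamma_y\}\,\mathbb E_y\Delta^2$. The ratio of these bounds is at most $\kappa$. Hence $W^{-1}H(z_0)$ is self-adjoint for $\|\cdot\|$, with spectrum in $[1/\kappa,1]$. This holds even when the $\gamma_y$ lie on both sides of $1$.

If $\|z-z_0\|_\infty\le a$, then $P_z$ changes by a factor at most $e^{2a}$, and $q$ by a factor at most $e^{\kappa a}$. Moreover, $\gamma$ is uniformly continuous in $\log t$. Therefore
$$\|W^{-1}(H(z)-H(z_0))\|\le\delta(a),$$
where $\delta(a)\to0$ as $a\to0$, uniformly over instances.

**Second phase.** Let $\Delta_n=z_n-z^*$, with $\Delta_{-1}=\Delta_0$. As long as $\|\Delta_j\|_\infty\le a/2$ for all $j\le n$,
$$\Delta_{n+1}=\big[1+\rho^2-(1+\rho)^2W^{-1}H(z_0)\big]\Delta_n-\rho^2\Delta_{n-1}+R_n,\qquad \|R_n\|\le4\delta(a)\|\Delta_n\|.$$
The operator in brackets has spectrum in $[-2\rho,2\rho]$. The impulse response of the linear recursion is thus $\rho^n$ times a Chebyshev polynomial of the second kind, of norm at most $(n+1)\rho^n$. This gives
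$$\|\Delta_n\|\le(2n+1)\rho^n\|\Delta_0\|+4\delta(a)\sum_{j<n}(n-j)\rho^{\,n-1-j}\|\Delta_j\|.$$

Put $C_1=\sup_n(2n+1)(\rho/\bar\rho)^n$, and choose $a$ so that $4\delta(a)\sum_{i\ge1}i\rho^{i-1}\bar\rho^{-i}\le1/2$. Induction gives
$$\|\Delta_n\|\le2C_1\bar\rho^{\,n}\|\Delta_0\|.$$
By (12), a small enough $\epsilon_0$ keeps $\|\Delta_n\|_\infty\le a/2$ throughout this induction.

Now (3) and (4) give $\kappa\omega\le C\bar\rho^{\,2n}$ after $n$ updates in line 3. Each update takes two products, which proves the count.

The guarantees on the outputs follow from (3). They hold for the original $\psi$ as well: the output law of $Q[w]$ is within a factor $e^{Ca}$ of $q^*$, so its ratios lie in $\mathcal I'$ when $a$ is small. ∎
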